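\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\PV}{\textnormal{\textsc{plurality veto}}}

\title{Proportional Clustering, Ordinal Information, and a Single Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of \citet{KP25} that rank-JR implies $(2+\sqrt5)$-proportionality, so that this factor is attainable from rankings alone. The proof treats each agent separately: whoever deviates from a clustering $W$ to a candidate $c$ has $c$ and $W$ separated in their ranking by one fixed ball around $c$. The same ball shows that \PV{} selects a $(\sqrt5-2)$-plurality point.
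\end{abstract}

\section{Introduction}

This note concerns the proportional clustering problem \citep{CFLM19} in the setting where agents reveal only their rankings of the possible centers. A clustering is approximately proportional if no large group of agents can name a center that is much closer to every one of them. \citet{KKK24} proved that rankings suffice for the factor $\frac{5+\sqrt{41}}{2}$ and do not suffice for any factor below $2+\sqrt5$. \citet{KP25} matched this lower bound by showing that the axiom rank-JR guarantees the factor $2+\sqrt5$.

Their proof, the simplest that we know of, is a short argument about two agents. It picks the member of a group who ranks the proposed center worst, obtains a second member from rank-JR, transfers distance bounds between the two, and maximizes the minimum of the two resulting ratios. We show that neither the choice of agents nor the optimization is needed. The rank at which a deviating group violates rank-JR can be written down without knowing the group: it is the number of candidates in an explicit ball. One chain of inequalities about one agent verifies this.

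The same ball reduces the result of \citeauthor{KP25} on \PV{} to counting tokens. In the appendix, a similar ball gives a shorter proof of their bound for the $q$-core and lowers the factor from $4+\sqrt{13}\approx 7.61$ to $7$.

\section{Proportional Clustering and Rankings}

We begin with the metric guarantee and then turn to the ordinal axiom that implies it.

\subsection{Proportional clustering}

A set $N$ of $n$ agents and a finite set $C$ of candidates lie in a metric space $(\mathcal X,d)$. Locations may coincide, and $C=\mathcal X$ is allowed.\footnote{Finiteness is only a convenience. The proof of Theorem~\ref{thm:main} applies unchanged whenever every candidate has a finite position in every ranking.} An \emph{outcome}, or \emph{clustering}, is a set $W\subseteq C$ of $k\ge1$ centers. We write $d(x,W)=\min_{w\in W}d(x,w)$.

\begin{definition}
Let $\alpha\ge1$ and $\ell>0$. An agent $i$ \emph{$\alpha$-deviates} from $W$ to $c\in C$ if $\alpha\cdot d(i,c)<d(i,W)$. The outcome $W$ satisfies \emph{$\alpha$-approximate $\ell$-proportionality} if, for every $c\in C$, fewer than $\ell$ agents $\alpha$-deviate to $c$.
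\end{definition}

The usual choices of $\ell$ are the Hare quota $\frac nk$ and the Droop quota $\lfloor\frac{n}{k+1}\rfloor+1$. When the distances are known, the best factor for the Hare quota lies between $2.1508$ \citep{CDO26a} and $1+\sqrt2$ \citep{CFLM19}. If moreover $N\subseteq C$, then the factor $2$ is attainable even for the Droop quota \citep{CDO26b}.

\subsection{Rank-JR}

Each agent orders the candidates by increasing distance, breaking ties arbitrarily. Let $\rank(i,c)$ be the position of $c$ in the order of agent $i$, and let $\rank(i,W)=\min_{w\in W}\rank(i,w)$. The following axiom goes back to \citet{BP23}; we use the version with a general quota from \citet{KP25}.

\begin{definition}
An outcome $W$ satisfies \emph{$\ell$-rank-JR} if, whenever at least $\ell$ agents have a common candidate in their top $r$ positions, one of them has a center of $W$ in their top $r$ positions. Equivalently, for all $c\in C$ and $r\in\mathbb N$, fewer than $\ell$ agents $i$ satisfy
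\begin{equation}\label{eq:jr}
\rank(i,c)\le r<\rank(i,W).
\end{equation}
\end{definition}

For $\ell>\frac{n}{k+1}$, which covers both quotas, such an outcome can be computed from the rankings by a standard greedy procedure \citep[cf.][]{ABC17,AL20}. We recall it for completeness. Start with $W=\emptyset$, where $\rank(i,\emptyset)=\infty$. For $r=1,\dots,|C|$ in turn, as long as some $c$ satisfies \eqref{eq:jr} for at least $\ell$ agents, add $c$ to $W$. These agents then have $\rank(i,W)\le r$ and are never counted again, so at most $n/\ell<k+1$ centers are added. Enlarging $W$ creates no new violation, so we may pad $W$ to size $k$, and the result satisfies $\ell$-rank-JR.

\section{Proportional Clusterings from a Single Ball}

We now prove the main result, which is Theorem~5 of \citet{KP25}. The only numerical fact we need is that the golden ratio $\varphi=\frac{1+\sqrt5}{2}$ satisfies
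\[
2\varphi+1=\frac{\varphi+1}{\varphi-1}=2+\sqrt5 .
\]

\begin{theorem}\label{thm:main}
For every $\ell>0$, every outcome $W$ satisfying $\ell$-rank-JR satisfies $(2+\sqrt5)$-approximate $\ell$-proportionality.
\end{theorem}

\begin{proof}
Fix $c\in C$ and let $B$ be the set of candidates within distance $d(c,W)/\varphi$ of $c$. Let $i$ be any agent who $(2+\sqrt5)$-deviates to $c$, and put $a=d(i,c)$ and $b=d(i,W)$. Then
\[
2\varphi a\;<\;b-a\;\le\;d(c,W)\;\le\;b+a\;<\;\varphi(b-a),
\]
since the outer inequalities both restate $b>(2+\sqrt5)a$ and the inner ones are triangle inequalities. So the radius of $B$ lies strictly between $2a$ and $b-a$. Hence $B$ contains every candidate within distance $a$ of $i$, and every candidate in $B$ is at distance less than $b$ from $i$. In terms of ranks,
\begin{equation}\label{eq:ball}
\{x\in C:\rank(i,x)\le\rank(i,c)\}\;\subseteq\;B\;\subseteq\;\{x\in C:\rank(i,x)<\rank(i,W)\}.
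\end{equation}
Taking sizes gives $\rank(i,c)\le|B|<\rank(i,W)$. By $\ell$-rank-JR with $r=|B|$, there are fewer than $\ell$ such agents $i$.
\end{proof}

Together with the greedy procedure, this gives a polynomial-time algorithm that reads only the rankings and achieves the factor $2+\sqrt5$ for every $\ell>\frac{n}{k+1}$.

To see where the radius comes from, place $c$ at $0$ and a single center at $1$ on the real line. For $\alpha>1$, the agents who $\alpha$-deviate are those strictly between $-\frac1{\alpha-1}$ and $\frac1{\alpha+1}$. At the left end $2a=\frac{2}{\alpha-1}$, and at the right end $b-a=\frac{\alpha-1}{\alpha+1}$. As $\alpha$ grows, a common radius first fits between these two values at $\alpha=2+\sqrt5$, where both equal $1/\varphi$.

\section{Plurality Points from the Same Ball}

Following \citet{ABGH21} and \citet{FF25}, call a candidate $p$ a \emph{$\beta$-plurality point} if, for every $c\in C$, at least $n/2$ agents $i$ have $\beta\cdot d(i,p)\le d(i,c)$. In the \PV{} rule of \citet{KK22}, every agent first puts a token on their top-ranked candidate. Then each agent in turn removes one token from the candidate they rank worst among those still holding a token. The candidate holding the final token wins.

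The derivation of \eqref{eq:ball} did not use rank-JR, so these inclusions hold for every outcome. They give Theorem~4 of \citet{KP25} without any further distance estimate.

\begin{theorem}
The winner $p$ of \PV{} is a $(\sqrt5-2)$-plurality point.
\end{theorem}

\begin{proof}
Fix $c\in C$, let $S$ be the set of agents who $(2+\sqrt5)$-deviate from $W=\{p\}$ to $c$, and define $B$ as above. By the first inclusion in \eqref{eq:ball}, each agent in $S$ puts their token inside $B$. By the second, each removes a token outside $B$, because $p$ holds a token at every turn. Thus $|S|\le n-|S|$. The at least $n/2$ agents outside $S$ satisfy $(\sqrt5-2)\,d(i,p)\le d(i,c)$, as $\sqrt5-2=1/(2+\sqrt5)$.
\end{proof}

The estimates behind \eqref{eq:ball} have precedents. Comparing an agent's distances to two centers with the distance between those centers is routine for perturbation-resilient clustering \citep{BL16,ACMTW20}, and \citet{AAZ19} use the fact that a voter with a strong preference must be near the preferred candidate. For known distances, \citet{FF25} obtain $(\sqrt2-1)$-plurality points by distinguishing cases according to the distance between winner and challenger and then treating voters one at a time. The step we add is to separate the rankings of all deviating agents by one ball.

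\section{Conclusion}

Both ordinal guarantees with factor $2+\sqrt5$ follow from the inclusions \eqref{eq:ball}, which involve one agent and no voting rule. Which other rules can be analyzed through them? For the $q$-core, the appendix shows that the factor $7$ is attainable from rankings for all $q$ at once, while the lower bound of \citet{KKK24} for $q=1$ is $2+\sqrt5$. What is the optimal factor?

\appendix

\section{A ball for rank-PJR and the core}

In the $q$-core of \citet{EM25}, agents evaluate a set of centers by its $q$-th closest member. For $A\subseteq C$ with $|A|\ge q$, let $d^q(x,A)$ be the $q$-th smallest distance from $x$ to a member of $A$. The triangle inequality gives $d^q(x,A)\le d(x,y)+d^q(y,A)$.

\begin{definition}
An outcome $W$ is in the \emph{$\alpha$-approximate $\ell$-quota $q$-core} unless there are $C'\subseteq C$ and $N'\subseteq N$ with $|C'|\ge q$ and $|N'|\ge\ell\,|C'|$ such that $\alpha\cdot d^q(i,C')<d^q(i,W)$ for all $i\in N'$.
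\end{definition}

An outcome $W$ satisfies \emph{$\ell$-rank-PJR} if the following holds for all positive integers $r$ and $\mu$. Whenever at least $\mu\ell$ agents have $\mu$ common candidates in their top $r$ positions, there are $\mu$ centers of $W$, each of which is in the top $r$ positions of one of these agents.

\citet[Theorem~7]{KP25} prove the next statement with $4+\sqrt{13}$ in place of $7$. The marking step that opens our proof is taken from theirs.

\begin{theorem}
Let $\ell>0$ and $1\le q\le k$. Every outcome $W$ satisfying $\ell$-rank-PJR is in the $7$-approximate $\ell$-quota $q$-core.
\end{theorem}

\begin{proof}
Suppose that $N'$ and $C'$ witness a violation, and let every agent in $N'$ mark their $q$ best-ranked members of $C'$. By averaging, some $c\in C'$ is marked by a set $S$ of at least $q|N'|/|C'|\ge q\ell$ agents. Put $\delta=d^q(c,W)/6$, let $B$ be the set of candidates at distance less than $4\delta$ from $c$, and let $r=|B|$. Every $i\in S$ has $d(i,c)\le d^q(i,C')$ and
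\[
7d^q(i,C')<d^q(i,W)\le d(i,c)+6\delta\le d^q(i,C')+6\delta .
\]
So $i$ is at distance less than $\delta$ from every candidate they marked, including $c$.

Let $Q$ consist of the $q$ candidates marked by one fixed member of $S$. They are at distance less than $2\delta$ from $c$, and so at distance less than $3\delta$ from each $i\in S$. Hence every candidate that $i$ ranks no worse than some member of $Q$ lies in $B$. All agents in $S$ therefore have $Q$ in their top $r$ positions.

By $\ell$-rank-PJR, there are $q$ centers $w\in W$, each in the top $r$ positions of some $i\in S$. The $r$ members of $B$ are at distance less than $5\delta$ from $i$, so $d(i,w)<5\delta$ and $d(c,w)<6\delta$. This gives $d^q(c,W)<6\delta$, contradicting the definition of $\delta$.
\end{proof}

\end{document}
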